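# The Number, Size and Chvátal Rank of the Facets of the Spanning Tree in Hypergraph Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

A Steiner minimal tree can be computed by listing candidate full Steiner trees and then finding a minimum spanning tree in the hypergraph that they form. The master polytope for the second step is STHGP(n), the convex hull of the spanning trees of the complete hypergraph on $n$ vertices. Warme gave a linear relaxation of it, proved that fewer than $2^{n+1}$ explicit inequalities define facets, and asked for further classes.

We give an explicit class of $2^{(1/4-o(1))2^n}$ facets with coefficients 1, 2 and 3. We also show that there are at most $2^{(1+o(1))2^n}$ facets in all, so the exponent is determined up to a constant factor.

Let $\theta=3/2^{2/3}=1.8898\ldots$. We prove that the largest integer coefficient needed in a facet has $\theta^{n+o(n)}$ binary digits, and that the Chvátal rank of Warme's relaxation is also $\theta^{n+o(n)}$. The upper bounds hold for every hypergraph on $n$ vertices. The lower bounds are for the complete hypergraph and use hyperedges of size linear in $n$.

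## 1 Introduction

A *Steiner minimal tree* for a finite set $V$ of terminals is a shortest network that connects them. Splitting it at its internal terminals leaves *full Steiner trees* (FSTs), whose terminal sets form a spanning tree of a hypergraph on $V$. Choosing the best such spanning tree from a list of candidates is called *FST concatenation*.

Warme [18] solved this problem by branch-and-cut. To justify his constraints he introduced the polytope STHGP(n) and proved that the non-negativity and subtour constraints define facets of it. He listed all facets for $n\le4$, left 121 facets unidentified for $n=5$, and proposed looking for new general classes.

We measure in three ways how much lies beyond these constraints:

- $\Phi(n)$ is the number of facets of STHGP(n).
- $\kappa(n)$ is the least integer such that every facet is defined by an inequality $cx\le\beta$ with $c$ integral and all $|c_e|\le\kappa(n)$.
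- $r(n)$ is the *Chvátal rank* of Warme's relaxation: the number of rounds of Chvátal–Gomory cuts needed to turn it into STHGP(n).

Logarithms are to base 2, and $\theta=3/2^{2/3}$.

**Theorem 1.1** *As $n\to\infty$:*

1. $(\tfrac14-o(1))\,2^n\ \le\ \log\Phi(n)\ \le\ 2^n+O(n\theta^n)$,
2. $\theta^{\,n-O(\sqrt n)}\ \le\ \log\kappa(n)\ \le\ O(n\theta^n)$,
3. $\theta^{\,n-O(\sqrt n)}\ \le\ r(n)\ \le\ O(n^3\theta^n)$.

Section 3 reviews the formulation and earlier work. Section 4 gives a criterion for facets that holds for all $n\ge3$. Sections 5, 6 and 7 prove the three parts of the theorem.

## 2 Definitions

Let $|V|=n\ge3$ and $N=n-1$. The complete hypergraph has edge set $E=\{e\subseteq V:|e|\ge2\}$, of size $m=2^n-n-1$. The *span* of an edge is $\rho_e=|e|-1$. For $D\subseteq E$ we write $x(D)=\sum_{e\in D}x_e$.

A set $T\subseteq E$ is a *spanning tree*, or simply a *tree*, if $(V,T)$ is connected and $\rho(T)=N$. This is equivalent to being connected and acyclic [3]. We identify a tree with its incidence vector. STHGP(n) is the convex hull of the trees. It has dimension $m-1$ [18, Theorem 8.3].

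A tree is *tight* for a valid inequality if it satisfies it with equality. An inequality that has a tight tree defines a facet exactly when the equations $\delta x=\delta_0$ satisfied by all its tight trees form a vector space of dimension 2.

An edge is *heavy* if $\rho_e>N/3$, and *light* otherwise. A tree has at most two heavy edges and at most $N$ edges in all. A light edge has $|e|\le(n+2)/3$, so the number $s$ of light edges satisfies

$$s\le\sum_{e\subseteq V}2^{(n+2)/3-|e|}=2^{(n+2)/3}(3/2)^n\le2\theta^n.\tag{2.1}$$

The *Chvátal closure* $Q'$ of a rational polytope $Q$ consists of the points $x\in Q$ that satisfy $cx\le\lfloor\max_{y\in Q}cy\rfloor$ for all integral $c$. We write $Q^{(i)}$ for the $i$-th iterate. We use two standard facts [17, Chapter 23]: $Q'$ is a rational polytope, and $F^{(i)}=Q^{(i)}\cap F$ for every face $F$ of $Q$.

## 3 The IP Formulation and Earlier Work

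Warme's relaxation for the complete hypergraph is the polytope $P$ given by

$$\rho x=N,\qquad 0\le x_e\le1\quad(e\in E),\tag{3.1}$$

$$x(\{e: e\cap S\ne\emptyset,\ e\not\subseteq S\})\ge1\quad(\emptyset\ne S\subsetneq V),\tag{3.2}$$

$$\sum_{e\in E}\max(|e\cap S|-1,0)\,x_e\le|S|-1\quad(S\subsetneq V,\ |S|\ge2).\tag{3.3}$$

Its integer points are the trees, and $r(n)$ is the least $i$ with $P^{(i)}=\mathrm{STHGP}(n)$.

For any other hypergraph on $V$, setting the missing variables to zero gives faces of STHGP(n) and of $P$. The three upper bounds of Theorem 1.1 therefore hold for every hypergraph on $n$ vertices.

Warme [18] proved that $x_e\ge0$ defines a facet for $n\ge4$, and that (3.3) does for $n\ge3$. His dissertation [19] continues the study. Much of the later work concerns $P$ itself. It is equivalent to the directed and partition relaxations of the Steiner problem [15], [6], and its integrality gap for that problem is at most $\ln4$ [11].

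We know of no earlier estimates specific to $\Phi$, $\kappa$ or $r$, but some follow from general results. STHGP(n) has a set packing polytope as a face (see Section 6.2). Padberg's clique facets [14], together with the count of maximal intersecting families [5], then give $\log\Phi(n)=\Omega(2^n/\sqrt n)$. Bounds for arbitrary 0/1 polytopes give $O(n2^n)$ for both $\log\Phi(n)$ and $\log\kappa(n)$ [20], and $O(n4^n)$ for $r(n)$ [10]. Theorem 1.1 improves each of these.

## 4 A Criterion for Facets

The following criterion adapts the subadditive description of master polyhedra, due to Gomory [12] and Aráoz [1]. Call $\pi\in\mathbb R^E$ *superadditive* if $\pi_e+\pi_f\le\pi_{e\cup f}$ whenever $|e\cap f|=1$. Call such a pair *additive* for $\pi$ if equality holds.

**Theorem 4.1** *The inequality $\pi x\le\pi_0$ defines a facet of* STHGP(n) *that lies in no hyperplane $x_e=0$ if and only if:*

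1. *$\pi$ is superadditive and $\pi_0=\pi_V$;*
2. *every edge belongs to a tight tree; and*
3. *the vectors $\delta$ with $\delta_e+\delta_f=\delta_{e\cup f}$ for all pairs additive for $\pi$ form a space of dimension 2.*

**Proof:** Merging two intersecting edges of a tree gives a tree. So does splitting an edge $e\cup f$ into $e$ and $f$, where $|e\cap f|=1$.

A facet of the stated kind satisfies 2. Hence the tree $\{V\}$ is tight, and splitting $e\cup f$ in a tight tree proves 1. Conversely, 1 makes the inequality valid, since repeated merging turns any tree into $\{V\}$.

Now assume 1 and 2. Merging in a tight tree involves only additive pairs and preserves tightness. So each $\delta$ in 3 satisfies $\delta x=\delta_V$ on all tight trees. Conversely, suppose $\delta x=\delta_0$ on all tight trees. Then $\delta_0=\delta_V$. For an additive pair, splitting $e\cup f$ in a tight tree gives a tight tree, so $\delta_e+\delta_f=\delta_{e\cup f}$. The space in 3 is thus the space of equations of the face. □

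## 5 STHGP(n) Has $2^{\Theta(2^n)}$ Facets

### 5.1 The Three-Edge Inequalities

Two edges are *mates* if they form a tree, that is, if $e\cup f=V$ and $|e\cap f|=1$. Let $I\subseteq E\setminus\{V\}$ be maximal subject to containing no two mates. Its *three-edge inequality* is

$$x(I)+2\,x(E\setminus(I\cup\{V\}))+3\,x_V\ \ge\ 3.\tag{5.1}$$

This is valid, since a tree with two edges uses at most one member of $I$. There are three kinds of tight tree: $\{V\}$, a member of $I$ with one of its mates, and a tree of three members of $I$.

Put $t=\lceil2N/5\rceil$ and $u=\lfloor N/3\rfloor$. For $n\ge16$ we have $N-2t<u$ and $u+1\le t<N/2$.

**Theorem 5.1** *Let $n\ge16$, and suppose that $I$ contains every edge of span at most $t$. Then (5.1) defines a facet if and only if*

$$\text{for each }1\le j<N-2t\text{ there are }e,f\in I\text{ with }|e\cap f|\le1\text{ and }\rho_e+\rho_f=N-j.\tag{5.2}$$

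**Proof:** Every member of $I$ has span less than $N-t$, since otherwise it would have a mate of span at most $t$.

Assume (5.2), and let $\delta x=\delta_0$ hold on all tight trees. We show that this equation is a combination of $\rho x=N$ and (5.1) taken with equality.

**Step 1.** Let $\rho_e\le t$, $v\in e$ and $v'\notin e$. The edge $(V\setminus e)\cup\{v\}$ is a mate of both $e$ and $e-v+v'$. These two edges therefore have the same coefficient. Such exchanges connect all edges of a given span, so the edges of span $j\le t$ have a common coefficient $\delta(j)$.

On spans $u$ and $u+1$, the two known equations have coefficients $(u,u+1)$ and $(1,1)$. After subtracting a combination of them, we may assume $\delta(u)=\delta(u+1)=0$. It remains to prove $\delta=0$.

**Step 2.** Any edge $e\ne V$ can be completed to a tree by edges of prescribed spans summing to $N-\rho_e$: attach them all at one vertex of $e$. Hence

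$$\delta(j_1)+\delta(j_2)+\delta(j_3)=\delta_0\quad\text{if }j_1+j_2+j_3=N\text{ and }1\le j_1,j_2,j_3\le t.$$

Since $N$ is a sum of three numbers from $\{u,u+1\}$, we get $\delta_0=0$.

Let $[a,b]\subseteq[1,t]$ be the maximal integer interval that contains $u$ and $u+1$ and on which $\delta(\cdot)$ vanishes. Then $\delta(\cdot)$ also vanishes on $[N-2b,N-2a]\cap[1,t]$, which contains $u$. By maximality, $a\le N-2b$ and $b\ge\min(t,N-2a)$. If $b<t$, these give $b\ge4b-N$, contrary to $b>N/3$. Thus $\delta(\cdot)$ vanishes on $[N-2t,t]$.

**Step 3.** Let $e\in I$ with $\rho_e>t$. Since $5t\ge2N$,

$$2(N-2t)\le t<N-\rho_e<N-t\le2t.$$

So $e$ forms a tight tree with two edges whose spans lie in $[N-2t,t]$, and $\delta_e=0$.

**Step 4.** Let $j<N-2t$, and take $e,f$ from (5.2). Each has span greater than $2t-(N-t)\ge N-2t$, so $\delta_e=\delta_f=0$.

One further edge of span $j$ completes them to a tree. It consists of $V\setminus(e\cup f)$, together with their common vertex if they meet, or with one vertex from each if they do not. This tree is tight, so $\delta(j)=0$.

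Thus $\delta$ vanishes on $I$. By maximality, every other edge except $V$ has a mate in $I$, and so has coefficient zero. Finally $\delta_V=\delta_0=0$.

For the converse, suppose (5.2) fails for $j$. Then every tight tree with an edge of span $j$ or $N-j$ consists of two mates. So the variables of span $j$ and those of span $N-j$ have equal sums on the face. This equation has zero coefficients on spans $u$ and $u+1$, and is therefore independent of the two known equations. □

### 5.2 Counting the Facets

The lower bound uses an induced matching to produce many maximal independent sets, as in Duffus, Frankl and Rödl [9]. The upper bound refines Bárány's volume argument for 0/1 polytopes (see [20]).

**Theorem 5.2** $(\tfrac14-o(1))\,2^n\le\log\Phi(n)\le2^n+O(n\theta^n)$.

**Proof:** Fix $v_0\in V$. An edge $e\ne V$ containing $v_0$ has exactly one mate containing $v_0$, namely $(V\setminus e)\cup\{v_0\}$. This splits the edges through $v_0$ with $t<\rho_e<N-t$ into

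$$\frac12\sum_{t<j<N-t}\binom Nj=(1-o(1))\,2^{n-2}$$

pairs.

For each $1\le j<N-2t$, prescribe two edges that meet exactly in $v_0$ and have spans $\lfloor(N-j)/2\rfloor$ and $\lceil(N-j)/2\rceil$. These spans lie in $[t,N/2]$, and at most one equals $N/2$. So no two prescribed edges are mates.

Choose one edge from each pair, taking the prescribed edge if there is one. This constrains fewer than $2N$ of the choices. Add all edges of span at most $t$. The resulting family contains no two mates, so it extends to a maximal family $I$. By Theorem 5.1, $I$ gives a facet.

Different choices give different families. Two inequalities defining the same facet differ only by a positive factor and a multiple of $\rho x=N$. All our inequalities have coefficient 1 on spans 1 and 2, so different families give different facets. This proves the lower bound.

For the upper bound, triangulate STHGP(n) using its vertices. The origin is not in its affine hull. Joining each simplex to the origin thus gives a lattice simplex in $\mathbb R^m$, of volume at least $1/m!$. These simplices have disjoint interiors, and they lie in

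$$\{x\ge0:\ x(\text{heavy edges})\le2,\ \ x(\text{light edges})\le N\}.$$

This set has volume $\frac{2^{m-s}}{(m-s)!}\cdot\frac{N^s}{s!}$. Hence the triangulation has at most $\binom ms2^{m-s}N^s$ simplices.

Every facet of STHGP(n) is determined by one of the $m$ facets of one of these simplices. So $\Phi(n)\le m\,2^m(mN)^s$, and (2.1) completes the proof. □

## 6 The Size of the Coefficients

### 6.1 The Upper Bound

**Theorem 6.1** *For $n\ge4$ we have $\kappa(n)\le(18mN)^s$. Hence $\log\kappa(n)=O(n\theta^n)$.*

**Proof:** Using $\rho x=N$, write a given facet as $cx\le0$. Up to scale, $c$ is the only nonzero solution of the system $c(T)=0$, where $T$ ranges over the tight trees. We eliminate the heavy variables from this system. The *norm* of a linear form is the sum of the absolute values of its coefficients.

Form a graph on the heavy edges, joining two of them if they lie in a common tight tree. Choose a root $h_0$ in each component. Following a spanning tree of the component, we write each of its variables as $\pm c_{h_0}$ plus an integral form in the light variables, of norm at most $mN$.

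Each equation involves at most two heavy edges, and they lie in one component. Every equation that meets the component of $h_0$ therefore becomes $\varepsilon c_{h_0}+\ell=0$. Here $\varepsilon\in\{0,\pm1,\pm2\}$, and $\ell$ is an integral form in the light variables of norm at most $3mN$.

Suppose $\varepsilon=0$ in all equations of some component. Then a vector with entries $\pm1$ on that component and 0 elsewhere solves the system, and we are done.

Otherwise we can eliminate every root. Each heavy variable becomes a half-integral form in the light variables, of norm at most $4mN$. After doubling, the remaining equations are integral and have norm at most $18mN$. They have $s$ unknowns and a one-dimensional solution space.

By Cramer's rule and Hadamard's inequality, they have a nonzero integral solution with entries at most $(18mN)^{s-1}$ in absolute value. Doubling this solution makes the heavy entries integral as well, and all entries are then at most $(18mN)^s$ in absolute value. □

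### 6.2 The Lower Bound

We construct a face that performs a long sequence of doublings. Each doubling takes place over its own partition of a ground set into three equal parts. The first lemma supplies many partitions that do not interfere with each other. It is due to Coppersmith and Winograd [8], and we include their argument for completeness.

**Lemma 6.2** *Let $|X|=3k$. There are $L\ge\theta^{\,3k-O(\sqrt k)}$ ordered partitions $(A_i,B_i,C_i)$ of $X$ into $k$-sets such that $A_i,B_j,C_l$ are pairwise disjoint only when $i=j=l$.*

**Proof:** Let $D=\binom{2k}k$, and let $M$ be a prime with $6D\le M\le12D$. By Behrend's theorem [2], there is a set $\Lambda\subseteq\mathbb Z_M$ of size at least $M\,2^{-O(\sqrt{\log M})}$ in which $a+b=2c$ implies $a=b=c$.

Choose $\alpha,\beta\in\mathbb Z_M$ and $w\in\mathbb Z_M^X$ uniformly and independently, and set

$$h_1(A)=\alpha+w(A),\quad h_2(B)=\beta+w(B),\quad h_3(C)=\tfrac12\big(\alpha+\beta+w(X\setminus C)\big).$$

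Every partition $(A,B,C)$ satisfies $h_1(A)+h_2(B)=2h_3(C)$. Call it *good* if the three values are equal and lie in $\Lambda$. This event has probability $|\Lambda|/M^2$ and is independent of $w$.

Fewer than $3D$ other partitions $(A',B',C')$ agree with a given one in some position. If both are good, then $w(A')=w(A)$ and $w(B')=w(B)$, which has probability at most $1/M$. So with conditional probability at least $1/2$, a good partition agrees in no position with another good one. Call it *isolated* in that case.

For some choice of $\alpha,\beta,w$, the number of isolated partitions is at least

$$\binom{3k}k\frac{D|\Lambda|}{2M^2}\ge\theta^{\,3k-O(\sqrt k)},$$

since $\theta^3=27/4$. Take these partitions. If $A_i,B_j,C_l$ are pairwise disjoint, they form a partition with all three values in $\Lambda$. It is therefore good, and isolation gives $i=j=l$. □

**Lemma 6.3** *For all large $n$ there are an integer $L\ge\theta^{\,n-O(\sqrt n)}$ and a face $F$ of* STHGP(n)*, with vertices $x^1,\dots,x^K$, that has the following property. The affine dependencies among the vertices are the multiples of a single vector $\lambda$, and $\lambda_1=1$, $\lambda_2=-2^L$.*

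**Proof:** **Step 1: packings.** Fix $v_0\in V$. Let $\mathcal U$ be a family of subsets of $V-v_0$, each of size at least 2. We call its members *nodes*. Consider the face on which only the edges $U+v_0$ with $U\in\mathcal U$, and the 2-edges through $v_0$, may be used.

A set of edges through $v_0$ is a tree exactly when deleting $v_0$ from each gives a partition of $V-v_0$. So the trees of this face correspond to *packings*, that is, sets of pairwise disjoint nodes. Also

$$x_{\{v_0,v\}}=1-\sum_{U\in\mathcal U:\,v\in U}x_{U+v_0}.$$

The face is thus affinely isomorphic to the convex hull of the packings.

**Step 2: the nodes.** Every node will be a subset of a disjoint union $X\cup Y\cup Z\subseteq V-v_0$. Here $X=\mathbb Z_{3k}$, $Y=\{1,2,3\}\times\mathbb Z_q$ with $q=\lceil3\sqrt k\rceil$, and $Z$ has constant size. Take $k$ as large as possible, so that $3k=n-O(\sqrt n)$. Apply Lemma 6.2 to $X$. The $A_i$ are distinct, as are the $B_i$ and the $C_i$.

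The $k$-subsets of $X$ can be listed, each once, so that consecutive sets differ by the exchange of one element [13]. Let $S_1,\dots,S_J$ be the shortest segment of this list that contains all the $A_i$. Number the partitions so that $A_1,\dots,A_L$ occur in this order. We create the following nodes.

- If $S_j$ is one of the $A_i$, position $j$ has an *entry*, a *drain* and an *exit* node. Otherwise it has one *plain* node, which serves as both its entry and its exit. All of these are *signal* nodes.
- Each $i\le L$ has eight *ring* nodes, numbered $0,\dots,7$.
- Each $j<J$ has a *wire* node.
- There is one *ground* node.

A *code* is a set $\{(1,a),(2,b),(3,a+b)\}\subseteq Y$. There are $q^2\ge9k$ codes, and any two share at most one element. Hence the union of two codes contains no third.

Assign distinct codes to the pairs in $\mathbb Z_{3k}\times\{\text{entry, drain, exit}\}$. A signal node at position $j$ receives the code of $\sum_{v\in S_j}v$ and its role, a plain node counting as an entry. The parts of the nodes in $X$ and $Y$ are as follows.

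| Node | Part in $X$ | Part in $Y$ |
|---|---|---|
| signal at position $j$ | $S_j$ | its code |
| even ring node of $i$ | $B_i$ | empty |
| odd ring node of $i$ | $C_i$ | empty |
| wire $j$ | $X\setminus(S_j\cup S_{j+1})$ | $Y$ minus the codes of the exit at $j$ and the entry at $j+1$ |
| ground | empty | empty |

Each node has one of sixteen *types*. The entry at position 1 has type *first*, and the exit at position $J$ has type *last*. The other types are entry, drain, exit, plain, wire, ground, and ring $0,\dots,7$. The following pairs of types are *allowed*:

- wire with each of the six signal types;
- ground with drain, first and last;
- ring $a$ with ring $a+1$, modulo 8;
- entry and first with rings $0,1,2,3$;
- drain with rings $4,5,6,7$;
- exit and last with rings $3,4,7,0$.

Let $Z$ have one element for each unordered pair of types that is not allowed, including pairs of equal types. A node contains the elements of $Z$ that mention its type. Two nodes are then disjoint within $Z$ exactly when their types form an allowed pair. Every node has at least two elements.

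**Step 3: the face.** Give the wire and ground nodes weight 2, and all other nodes weight 1. A packing has at most one signal node. Besides that, it has either at most one node of weight 2 or at most two ring nodes. Its weight is therefore at most 3.

Let $F$ be the face spanned by the packings of weight 3. These are of three kinds.

*(a) A signal node and wire $j$.* The $X$-part of the signal node lies in the $(k+1)$-set $S_j\cup S_{j+1}$. Its code is that of the exit at $j$ or of the entry at $j+1$. Distinct $k$-subsets of a $(k+1)$-subset of $\mathbb Z_{3k}$ have distinct sums. So the signal node is this exit or this entry, and both do occur.

*(b) A signal node and the ground.* The signal node is any drain, the first node or the last node.

*(c) A signal node and two ring nodes with consecutive numbers.* The $X$-parts are some $A_i,B_j,C_l$, so $i=j=l$ by Lemma 6.2. For each $i$ this gives exactly eight packings:

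| Ring nodes | 0,1 | 1,2 | 2,3 | 3,4 | 4,5 | 5,6 | 6,7 | 7,0 |
|---|---|---|---|---|---|---|---|---|
| Signal node at $A_i$ | entry | entry | entry | exit | drain | drain | drain | exit |

Item (a) also shows that different wires are different sets. Any other two nodes differ in their $X$-parts or their $Z$-parts. So the nodes are distinct, as Step 1 requires.

**Step 4: the dependencies.** Each vertex of $F$ contains exactly one signal node. An affine dependency is therefore the same as an assignment of numbers to these packings that sums to zero at every node.

Each ring node lies in two packings. So the eight packings of $i$ carry $\mu_i,-\mu_i,\dots,\mu_i,-\mu_i$ for some $\mu_i$, in the order of the table. Together they contribute $\mu_i$ at the entry, $\mu_i$ at the drain and $-2\mu_i$ at the exit.

Each wire node and each plain node also lies in two packings. For $i<L$, the packings of kind (a) leading from the exit at $A_i$ to the entry at $A_{i+1}$ must thus carry $2\mu_i,-2\mu_i,\dots,2\mu_i,-2\mu_i$. The condition at that entry gives $\mu_{i+1}=2\mu_i$.

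The packings of kind (b) must then carry $-\mu_i$ at the drain of $i$, $-\mu_1$ at the first node, and $2\mu_L=2^L\mu_1$ at the last node. The only remaining condition is at the ground. It holds because

$$-(2^L-1)\mu_1-\mu_1+2^L\mu_1=0.$$

So the dependencies form a line. Take $\mu_1=-1$, and let $x^1$ and $x^2$ correspond to the packings {first, ground} and {last, ground}. □

We record two consequences. First, $K=\dim F+2\le m+1<2^n$. Second, an affine function $\sigma$ that vanishes at $x^3,\dots,x^K$ satisfies

$$\sigma(x^1)=2^L\sigma(x^2).\tag{6.1}$$

As there is no other dependency, such a function exists with value 1 at $x^2$. We call it $\sigma_0$. It is non-negative on $F$.

**Theorem 6.4** $\log\kappa(n)\ge\theta^{\,n-O(\sqrt n)}$.

**Proof:** The function $\sigma_0$ shows that $x^3,\dots,x^K$ span a proper face of $F$. This is also a face of STHGP(n), and so is the intersection of the facets that contain it. One of these facets does not contain $F$.

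Let $cx\le\beta$ define that facet, with $c$ integral, and put $\sigma(x)=\beta-cx$. Then $\sigma$ is a non-negative integer at every tree. It vanishes at $x^3,\dots,x^K$ but not on all of $F$. By (6.1), $\sigma(x^1)\ge2^L$.

On the other hand, $\sigma(x^1)$ is the difference of the $c$-weights of two trees, each with at most $N$ edges. Hence $\max_e|c_e|\ge2^L/(2N)$. □

## 7 The Chvátal Rank of the Relaxation

The upper bound follows the bit-scaling method of Bockmayr, Eisenbrand, Hartmann and Schulz [4]. The inequality $x(E)\le N$, which holds on $P$, lets us replace the dimension $m$ by $n$ in their estimates.

**Lemma 7.1** *If a rational polytope $Q\subseteq P$ has no integer point, then $Q^{(n)}=\emptyset$.*

**Proof:** For $D\subseteq E$, let $Q_D$ be the face of $Q$ on which $x_e=1$ for all $e\in D$. We show that $Q_D^{(n-|D|)}=\emptyset$ by downward induction on $|D|$. For $|D|=n$ this follows from $x(E)\le N$.

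Let $|D|<n$. By induction, $Q_D^{(n-|D|-1)}$ has no point with $x_e=1$ for any $e\notin D$. One more round gives $x_e\le0$ for all these $e$. Only the incidence vector of $D$ could remain, and it is not in $Q$. The case $D=\emptyset$ is the lemma. □

**Theorem 7.2** $r(n)\le n^2\big(1+\log(n\kappa(n))\big)=O(n^3\theta^n)$.

**Proof:** Suppose that $c$ and $\beta$ are integral, that $cx\le\beta$ holds on $P^{(i)}$, and that no tree is tight. By Lemma 7.1, the face $cx=\beta$ disappears after $n$ more rounds. So $cx\le\beta-1$ holds on $P^{(i+n+1)}$.

Now take a facet. After adding $\kappa(n)$ times the equation $\rho x=N$, we may assume that its coefficient vector $c$ has integer entries in $[0,n\kappa(n)]$. Let $B$ be the number of binary digits of the largest entry. Put $c^j=\lfloor c/2^{B-j}\rfloor$, and let $\beta_j$ be the maximum of $c^jx$ over the trees.

The inequality $c^0x\le\beta_0$ is trivial. The vector $c^{j+1}-2c^j$ has entries 0 and 1. So wherever $c^jx\le\beta_j$ holds in $P$, we have

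$$c^{j+1}x\le2\beta_j+N\le\beta_{j+1}+N.$$

At most $N(n+1)<n^2$ further rounds then yield $c^{j+1}x\le\beta_{j+1}$. After $n^2B$ rounds we reach the facet. Theorem 6.1 gives the stated estimate. □

For the lower bound we follow a point along a segment from round to round, a technique of Chvátal, Cook and Hartmann [7]. Rothvoß and Sanità [16] earlier used long normal vectors to slow such a point down.

**Theorem 7.3** $r(n)\ge\theta^{\,n-O(\sqrt n)}$.

**Proof:** Take the face $F$ of Lemma 6.3. Let $y$ be the average of $x^3,\dots,x^K$, and let $z$ be the average of $x^2,\dots,x^K$. Put

$$\eta=\frac1{nK},\qquad p=z+\eta(z-x^1),\qquad g=\eta\,2^L-\frac{1+\eta}{K-1}.$$

For large $n$ we have $g>1$ and $\log g\ge L-O(n)$. By (6.1), every affine function $\sigma$ that vanishes at $x^3,\dots,x^K$ satisfies

$$\sigma(p)=-g\,\sigma(x^2).\tag{7.1}$$

We first show that $p\in P$. It lies in the affine hull of $F$, so $\rho p=N$. Let $\sigma$ be the slack of an inequality in (3.1)–(3.3). At each tree, $\sigma$ is an integer between 0 and $n$. If $\sigma(z)=0$, then $\sigma$ vanishes at $x^2,\dots,x^K$. It then vanishes at $x^1$ by the dependency, and hence at $p$. Otherwise $\sigma(z)\ge1/K$, and $\sigma(p)\ge1/K-\eta n=0$.

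Let $p_i=y+K^{-i}(p-y)$. We claim that $p_i\in P^{(i)}$ whenever $K^i\le g$. We have just proved this for $i=0$. Suppose $p_i\in P^{(i)}$ and $K^i\le g$. By convexity, $P^{(i)}$ contains

$$p_{i+1}=\Big(1-\frac1K\Big)y+\frac1K\,p_i .$$

Let $\sigma$ be the slack of a Chvátal–Gomory cut for $P^{(i)}$. It is a non-negative integer at every tree, and $\sigma(p_i)>-1$.

**Case 1.** Suppose $\sigma(y)>0$. Then $\sigma(y)\ge1/(K-2)$, and so

$$\sigma(p_{i+1})>\frac{K-1}{K(K-2)}-\frac1K>0.$$

**Case 2.** Suppose $\sigma(y)=0$. Then $\sigma$ vanishes at $x^3,\dots,x^K$, and (7.1) gives $\sigma(p_i)=-K^{-i}g\,\sigma(x^2)$. Since $K^{-i}g\ge1$ and $\sigma(p_i)>-1$, the non-negative integer $\sigma(x^2)$ must be zero. Hence $\sigma(p_{i+1})=0$.

In both cases $p_{i+1}$ satisfies the cut, which proves the claim.

Each $p_i$ lies in the affine hull of $F$, and $\sigma_0(p_i)=-K^{-i}g<0$. That affine hull meets STHGP(n) only in $F$, so $p_i\notin\mathrm{STHGP}(n)$. Therefore

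$$r(n)\ge\frac{\log g}{\log K}\ge\frac Ln-O(1).\qquad\square$$

Theorems 5.2, 6.1, 6.4, 7.2 and 7.3 together prove Theorem 1.1.

**Remark:** The proof uses the form of the constraints only to bound their slacks. Suppose we add to $P$ all valid inequalities with integer coefficients of at most $L/2$ binary digits. The same proof, with $\eta=2^{-L/2}/(2nK)$, shows that the rank is still at least $L/(2n)-O(1)$.

## 8 Conclusions

The spanning tree in hypergraph polytope has $2^{\Theta(2^n)}$ facets, and the three-edge inequalities alone reach this order in the exponent. The length of the largest coefficient and the Chvátal rank of Warme's relaxation both grow at the exponential rate $3/2^{2/3}$. This rate arises because a tree has room for only two edges that span more than a third of the vertices.

We have not determined whether $2^{-n}\log\Phi(n)$ converges. Its limit points lie between $1/4$ and $1$. Our lower bounds also rely on large hyperedges, so they leave open the corresponding questions for edges of bounded size and for the FST hypergraphs of planar point sets.
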